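# A Short Proof That Equal Opportunity Lowers Learning Effort

Claude

*Autonomous unpublished manuscript*

Fu, Aseri, Singh and Srinivasan study a firm that pays for the accuracy of its screening algorithm. Their main theorem says that the firm buys no more accuracy under equal opportunity than under equal treatment. Their proof compares derivatives in three parameter cases and requires unimodal profit functions. This note derives the theorem from one identity, which writes the profit advantage of equal treatment as a product of two nonnegative increasing functions of learning effort. The argument treats the three cases at once, takes no derivative in effort, and holds for every cost function. It also gives short proofs of the accompanying welfare comparisons, including the result that equal opportunity can harm the protected group.

Key words: Fair ML, Equal Opportunity, Monotone Comparative Statics

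## 1. Introduction

A lender that screens applicants with an algorithm decides both how much to spend on prediction and whom to accept. A fairness rule restricts only the second decision, but it also changes the return on the first. Fu et al. (2022) examine this effect for two rules. *Equal treatment* requires a common score threshold for a regular and a protected group. *Equal opportunity* (Hardt et al. 2016) requires that good candidates in the two groups be accepted at the same rate. Their Theorem 1, which drives their welfare conclusions, states that equal treatment induces at least as much learning.

The only earlier proof I know of is theirs. It solves for the thresholds under each rule and divides the parameters into three cases, two of which are separated by a boundary that moves with learning effort. In each case it differentiates both profit functions, compares the derivatives, and applies a lemma on unimodal functions. Unimodality is asserted for one particular cost function. This note removes the three cases, the derivative comparisons and the unimodality lemma.

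### 1.1. Equal Treatment versus Equal Opportunity

An unregulated firm would give each group its own best threshold. Equal treatment makes it close the gap between these two thresholds. Equal opportunity makes it close the gap between the two resulting acceptance rates for good candidates. In either case revenue is linear across the gap, so the firm puts the whole adjustment on the group that is cheaper to move. The cost of a rule is therefore the width of a gap times the smaller of two slopes.

### 1.2. Main Results Synopsis

The costs of the two rules turn out to be

$$L_{\rm EO}=G\min\{a,b\},\qquad L_{\rm ET}=G\min\{aw_p,\,bw_r\}.$$

Here $a$ and $b$ are nonnegative constants. As the firm learns more, $G$ rises from $0$, while $w_p$ and $w_r$ fall from $1$. The extra cost of equal opportunity thus grows with learning, and so **the firm learns weakly less under equal opportunity, whatever learning costs**.

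### 1.3. Contributions

The model and its economic conclusions belong to Fu et al. (2022), as does the reading of equal opportunity as a tax on learning. The observation that a constrained optimum lies between the two groups' separate optima appears in Ben-Porat et al. (2021, Lemma 5). The step from an increasing difference of objectives to an ordering of maximizers is the standard argument of monotone comparative statics (Topkis 1978, Milgrom and Shannon 1994). Both are proved below in the form needed.

The contribution here is the pair of formulas above, whose common factor makes the comparison immediate. The complete proof of the main theorem consists of Section 3 and the first proof in Appendix A. It uses no outside result.

Section 2 recalls the model, Section 3 computes the two costs, Section 4 states the comparisons, and Section 5 concludes.

## 2. Model

There are two groups of unit mass, protected ($g=p$) and regular ($g=r$). A fraction $d_g$ of group $g$ is bad and the rest is good. The firm gains $\alpha$ for each good candidate it accepts and loses $\beta$ for each bad one. Write $\alpha_g=\alpha(1-d_g)$ and $\beta_g=\beta d_g$. As in Fu et al. (2022), accepting a whole group is unprofitable, and the learning rate $\gamma_g$ is higher for the regular group:

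$$\beta_g\ge\alpha_g>0,\qquad \gamma_r>\gamma_p>0.$$

The firm chooses a learning effort $s\in[0,\frac1{2\gamma_r})$ at cost $\tau(s)$. The right endpoint may also be allowed, with no change to the proofs. Fu et al. take $\tau$ increasing and convex, but here it is any real-valued function. Put

$$w_g=1-\gamma_gs,\qquad\text{so that}\qquad \tfrac12\le w_r\le w_p\le1 .$$

In group $g$, the scores of bad candidates are uniform on $[0,w_g]$ and those of good candidates are uniform on $[1-w_g,1]$. Accepting all scores above a threshold $c_g\in[0,1]$ yields the revenue

$$V_g(c_g)=\alpha_g\phi_g-\beta_g\max\Big\{\frac{w_g-c_g}{w_g},0\Big\},\qquad\text{where}\quad \phi_g=\min\Big\{\frac{1-c_g}{w_g},1\Big\}. \tag{1}$$

The *coverage rate* $\phi_g$ is the share of the group's good candidates who are accepted. The firm maximizes $V_p(c_p)+V_r(c_r)-\tau(s)$ over $(s,c_p,c_r)$ under one of two constraints:

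- **Equal Treatment (ET):** $c_p=c_r$.
- **Equal Opportunity (EO):** $\phi_p=\phi_r$.

For $C\in\{\mathrm{ET},\mathrm{EO}\}$, let $\pi_C(s)$ be the largest profit attainable with effort $s$. An *optimal effort* $s^C$ is any maximizer of $\pi_C$. As in the original paper, statements about optimal efforts presuppose that they exist.

**Table 1** Additional notation

| Notation | Description |
|---|---|
| $a=\alpha_r$ | Gain per unit of regular coverage where only good candidates are added |
| $b=\beta_p-\alpha_p$ | Loss per unit of protected coverage where good and bad scores overlap |
| $m_g=\gamma_gs/w_g=1/w_g-1$ | Coverage rate of group $g$ at the threshold $w_g$ |
| $G=m_r-m_p=(w_p-w_r)/(w_pw_r)$ | Gap between these two coverage rates |

## 3. Analysis

Fix $s$. Say that a function *peaks* at $u$ if it is nondecreasing up to $u$ and nonincreasing from $u$ on. By (1), $V_g$ is continuous and piecewise affine, with slopes

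$$\frac{\beta_g}{w_g}\ \text{ on }[0,1-w_g],\qquad \frac{\beta_g-\alpha_g}{w_g}\ \text{ on }[1-w_g,w_g],\qquad -\frac{\alpha_g}{w_g}\ \text{ on }[w_g,1]. \tag{2}$$

Hence $V_g$ peaks at $w_g$, with value $\alpha_gm_g$. Define the cost $L_C$ of constraint $C$ as the shortfall from these peak values:

$$\pi_C=\alpha_pm_p+\alpha_rm_r-L_C-\tau. \tag{3}$$

**Lemma 1** *Let $f$ and $h$ be functions on an interval that peak at $u$ and $v$. Suppose that between $u$ and $v$ they are affine, with absolute slopes $\lambda$ and $\mu$. Then*

$$\max(f+h)=f(u)+h(v)-|u-v|\min\{\lambda,\mu\},$$

*and the maximum is attained at the peak of the steeper function.*

**Proof:** Moving a point outside the segment between $u$ and $v$ to the nearer end lowers neither function. On the segment, $f+h$ is affine. Its maximum is therefore attained at $u$ or at $v$, where it falls short of $f(u)+h(v)$ by $\mu|u-v|$ and $\lambda|u-v|$ respectively. ■

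### 3.1. Equal Treatment

The firm chooses a common threshold. The two revenues peak at $w_r$ and $w_p$. Since $1-w_p\le w_r$, their absolute slopes between the peaks are $a/w_r$ and $b/w_p$ by (2). Lemma 1 gives

$$L_{\rm ET}=(w_p-w_r)\min\Big\{\frac a{w_r},\frac b{w_p}\Big\}=G\min\{aw_p,\,bw_r\}. \tag{4}$$

### 3.2. Equal Opportunity

The firm chooses a common coverage rate $\phi\in[0,1]$. Lowering $c_g$ below $1-w_g$ adds only bad candidates, so it sets $c_g=1-w_g\phi$. This substitution multiplies the slopes in (2) by $-w_g$. As functions of $\phi$, the two revenues thus peak at $m_r$ and $m_p$, with absolute slopes $a$ and $b$ in between. Lemma 1 gives

$$L_{\rm EO}=G\min\{a,b\}. \tag{5}$$

## 4. Comparisons

By (3)–(5), for all parameters and every effort,

$$D(s):=\pi_{\rm ET}(s)-\pi_{\rm EO}(s)=\frac{(\gamma_r-\gamma_p)s}{w_pw_r}\,\Big[\min\{a,b\}-\min\{aw_p,\,bw_r\}\Big]. \tag{6}$$

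Theorems 1–3 below correspond to the theorems with the same numbers in Fu et al. (2022). The proofs are in Appendix A.

### 4.1. Learning

**Theorem 1** *Let $\tau$ be arbitrary. If $\beta_p>\alpha_p$, every pair of optimal efforts satisfies $s^{\rm ET}\ge s^{\rm EO}$. If $\beta_p=\alpha_p$, the two constraints have the same optimal efforts.*

The two factors in (6) explain the result. Learning widens the gap $G$. Under equal opportunity the firm pays a fixed price per unit of this gap, whereas under equal treatment learning also lowers the price.

The comparisons of coverage and success rates below need a rule for ties. The firm uses the maximizer given by Lemma 1, and takes the regular group's peak when the absolute slopes are equal. These are the thresholds that Fu et al. select. If $\beta_p=\alpha_p$, it uses the same optimal effort under both constraints.

### 4.2. Impact on the Decision Maker

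**Proposition 1** *For every cost function, the firm weakly prefers equal treatment: $\pi_{\rm ET}(s^{\rm ET})\ge\pi_{\rm EO}(s^{\rm EO})$.*

Equal treatment is the cheaper constraint at each effort, so it remains cheaper once effort is optimized.

### 4.3. Impact on the Regular Group

Let $\phi_g^C$ be the coverage rate of group $g$ at the optimum under $C$.

**Proposition 2** *For every cost function, equal opportunity weakly lowers regular coverage: $\phi_r^{\rm ET}\ge\phi_r^{\rm EO}$.*

### 4.4. Impact on the Protected Group

The protected group may gain from a lower threshold and lose from reduced learning. To weigh the two effects, Fu et al. use the following family of costs. Put $A=\beta_p\gamma_p$, $B=b\gamma_r$ and $\rho=1/(2-\gamma_p/\gamma_r)$, and let

$$\tau(s)=\frac{ks}{1-\gamma_rs},\qquad k=\alpha_r\gamma_r+\sigma^2(A-B),\qquad A>B,\quad \rho\le\sigma<1. \tag{7}$$

The condition $A>B$ says that their range for $k$ is nonempty. When $\sigma=\rho$, the effort $1/(2\gamma_r)$ must be allowed for the optimum under equal treatment to exist.

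**Theorem 2** *If $\beta_p>\alpha_p+\alpha_r$, then $\phi_p^{\rm ET}\ge\phi_p^{\rm EO}$ for every cost function. If $\beta_p\le\alpha_p+\alpha_r$ and the cost is (7), then $\phi_p^{\rm ET}\ge\phi_p^{\rm EO}$ if and only if*

$$\frac{\alpha_p}{\beta_p}\le1-\frac{1-\sigma^2(2-\sigma)^2}{(1-\sigma^2)(2-\sigma)^2}\cdot\frac{\gamma_p}{\gamma_r}. \tag{8}$$

Together with Propositions 1 and 2, this is the sense in which equal opportunity can leave everyone worse off. The last comparison concerns the *success rate* $\delta_p^C$, the share of accepted protected candidates who are good.

**Theorem 3** *If $\beta_p\le\alpha_p+\alpha_r$ and both optimal efforts are positive, then $\delta_p^{\rm ET}>\delta_p^{\rm EO}$.*

## 5. Conclusion

Each fairness constraint makes the firm close a gap between two peaks. Once its cost is measured from those peaks, the ordering of learning efforts can be read from the single product (6).

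Avoiding unimodality matters because convexity of the cost does not imply it. For $b\ge a$, equations (3) and (5) give $\pi_{\rm EO}=(\alpha_p+\alpha_r)\gamma_ps/(1-\gamma_ps)-\tau(s)$. With a linear cost of slope slightly above $(\alpha_p+\alpha_r)\gamma_p$, this profit first falls and then rises. The present proof covers such costs, as well as fixed costs and other discontinuous ones.

The analysis builds on work that holds the predictor fixed. Hardt et al. (2016) and Corbett-Davies et al. (2017) describe optimal fair decision rules. Liu et al. (2018) reduce the constrained problem to the choice of a single rate, and Ben-Porat et al. (2021) place its solution between the two groups' optima. Uniform scores make revenue affine between those optima, which is what produces exact formulas here. This note makes no claim about other score distributions or about the extensions in Sections 5 and 6 of Fu et al. (2022).

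## Appendix A Proofs of Results

**Proof of Theorem 1:** If $b=0$, then (6) gives $\pi_{\rm ET}=\pi_{\rm EO}$. Let $b>0$. Since $w_p$ and $w_r$ are positive and decrease strictly from $1$, both factors in (6) increase strictly from $0$. Hence $D$ is strictly increasing. By the optimality of the two efforts,

$$D(s^{\rm ET})=\pi_{\rm ET}(s^{\rm ET})-\pi_{\rm EO}(s^{\rm ET})\ \ge\ \pi_{\rm ET}(s^{\rm EO})-\pi_{\rm EO}(s^{\rm EO})=D(s^{\rm EO}).$$

Therefore $s^{\rm ET}\ge s^{\rm EO}$. ■

**Proof of Proposition 1:** Since $D\ge0$, we have $\pi_{\rm ET}(s^{\rm ET})\ge\pi_{\rm ET}(s^{\rm EO})\ge\pi_{\rm EO}(s^{\rm EO})$. ■

**Proof of Proposition 2:** Each $m_g$ increases with $s$. If $b\le a$, then also $b/w_p\le a/w_r$, so Lemma 1 selects the regular group's peak under both constraints. Thus

$$\phi_r^{\rm ET}=m_r(s^{\rm ET}),\qquad \phi_p^{\rm ET}=\frac{\gamma_rs^{\rm ET}}{w_p(s^{\rm ET})},\qquad \phi_r^{\rm EO}=\phi_p^{\rm EO}=m_r(s^{\rm EO}), \tag{9}$$

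and Theorem 1 gives the claim.

If $b>a$, Lemma 1 selects the protected group's peak under EO. Under ET the common threshold is at most $w_p$. Using $w_r\le w_p$ and Theorem 1,

$$\phi_r^{\rm ET}\ge\phi_p^{\rm ET}\ge m_p(s^{\rm ET})\ge m_p(s^{\rm EO})=\phi_p^{\rm EO}=\phi_r^{\rm EO}. \tag{10}$$

This proves the claim in both cases. ■

**Proof of Theorem 2:** The first claim is part of (10). For the second, let $b\le a$ and define $\eta\in[\sigma,1)$ by $\eta^2=\sigma^2+(1-\sigma^2)B/A$. Substituting (4), (5) and (7) into (3) gives

$$\pi_{\rm ET}=(A-B)\Big(\frac s{w_p}-\sigma^2\frac s{w_r}\Big),\qquad \pi_{\rm EO}=A\Big(\frac s{w_p}-\eta^2\frac s{w_r}\Big).$$

Let $\Delta=\gamma_r-\gamma_p$ and $z=w_r/w_p$. As $s$ runs from $0$ to $1/(2\gamma_r)$, $z$ decreases strictly and continuously from $1$ to $\rho$. Also $\Delta s/w_p=1-z$ and $\Delta s/w_r=1/z-1$, so for every $t$,

$$\Delta\Big(\frac s{w_p}-t^2\frac s{w_r}\Big)=(1-t)^2-\frac{(z-t)^2}{z}.$$

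The unique optimum is therefore $z=\sigma$ under ET and $z=\eta$ under EO. By (9),

$$\phi_p^{\rm ET}-\phi_p^{\rm EO}=\frac{\gamma_r}{\Delta}\Big(2-\sigma-\frac1\eta\Big).$$

This is nonnegative exactly when $\eta^2\ge(2-\sigma)^{-2}$, that is, when

$$\frac BA\ge\frac{1-\sigma^2(2-\sigma)^2}{(1-\sigma^2)(2-\sigma)^2}.$$

Since $B/A=(1-\alpha_p/\beta_p)\gamma_r/\gamma_p$, this is (8). ■

**Proof of Theorem 3:** Under either constraint $c_p\in[1-w_p,w_p]$, so the share of bad protected candidates who are accepted is $(w_p-c_p)/w_p=\phi_p-m_p$. Hence

$$\delta_p=\frac{(1-d_p)\phi_p}{(1-d_p)\phi_p+d_p(\phi_p-m_p)}=\frac{1-d_p}{1-d_p\,m_p/\phi_p},$$

which increases strictly with $m_p/\phi_p$. By (9), that ratio equals $\gamma_p/\gamma_r$ under ET and $(\gamma_p/\gamma_r)(w_r/w_p)$ under EO. The latter is smaller because $w_r<w_p$ at any positive effort. ■
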